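\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\def \EE {\mathbb{E}}
\def \RR {\mathbb{R}}
\def \X {\mathcal{X}}
\def \Q {\mathcal{Q}}
\def \A {\mathcal{A}}
\def \D {\mathcal{D}}
\def \ve {\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Lower Bounds on the Error of the Jackknife Variance Estimator for Symmetric Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be any symmetric square-integrable statistic of $n-1$ iid observations, and let $v_{jack}$ be the jackknife estimate of $\sigma_n^2=(n-1)\Var T$ from $n$ observations. We prove that the root mean square error of $v_{jack}$, maximized over the laws with bounded log-density relative to a law $p$, is at least $2\sigma_n^2(p)/(\pi\sqrt n+8)$. The constant $2/\pi$ is best possible. Among statistics with a given influence function at $p$, the least worst-case mean square error is asymptotically $1/n$ times the \emph{weak} fourth moment of that function, up to absolute constants. At a single law, the least relative root mean square error over all statistics and all laws is asymptotic to $1/(3n^2)$.
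\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent observations from a law $q$ on a measurable space $\X$, and put $N=n-1\ge1$. By a {\it statistic} we mean a symmetric function $T$ of $N$ observations that is square-integrable under the laws considered. Let $T_{(i)}$ be its value when $X_i$ is left out, and let $\overline T$ be the average of these values. The {\it jackknife variance estimator} and its target, as in [ES81], are
\[
 v_{jack}\ =\ N\sum_{i=1}^n\big(T_{(i)}-\overline T\big)^2,
 \qquad \sigma_n^2(q)\ =\ N\Var_qT .
\]
We measure the error by
\[
 r_n(q)\ =\ \Big\{\EE_q\big(v_{jack}-\sigma_n^2(q)\big)^2\Big\}^{1/2}.
\]

The usual statistics arise by evaluating a functional $T(q)$ at the empirical measure. If $\phi_q$ is the influence function, the asymptotic variance is $\sigma^2(q)=\EE_q\phi_q^2$. Gottlieb [Got01] found the limit law of $n^{1/2}(v_{jack}-\sigma^2)$ for smooth functions of the mean, assuming a fourth moment, and for smooth trimmed L-statistics. The limit is a Gaussian sum $Y+Z$. Here $\Var Y=\Var\phi_q^2$ is the value that had been proposed in [ST95], and $Z$ reflects the dependence of $\phi_q$ on $q$.

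This correction raises a question that the earlier formula had hidden, because $Z$ can cancel $Y$. For instance, $2\arcsin\sqrt{q(A)}$ has $\sigma^2=1$, and hence $Y+Z=0$, whenever $0<q(A)<1$. How much accuracy can be gained in this way, if one is free to choose the statistic? We give three answers. The lower bounds assume no smoothness, and the statistic may depend on $n$ in any manner. Let $\Q(p)$ be the set of laws $q$ for which $\log(dq/dp)$ is bounded.

In Section~\ref{worst} we prove that every statistic satisfies
\[
 \sup_{q\in\Q(p)}r_n(q)\ \ge\ \frac{2\,\sigma_n^2(p)}{\pi\sqrt n+8}.
\]
Thus the rate $n^{-1/2}$ of [Got01] cannot be improved uniformly in the law. For binary data, both families studied in [Got01] come arbitrarily close to the constant $2/\pi$.

In Section~\ref{fourth} we prescribe the influence function $\phi$ at one law $p$. The smallest possible limit of $n\sup_q r_n(q)^2$ is then comparable to
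\begin{equation}\label{Lambda}
 \Lambda(\phi)\ =\ \sup_{\lambda>0}\ \lambda^4\max\{p(\phi\ge\lambda),\ p(\phi\le-\lambda)\}.
\end{equation}
So, if the statistic may be modified while keeping its influence function at $p$, the fourth moment in [Got01] can be weakened to a weak fourth moment without losing the rate $n^{-1/2}$. For uniform accuracy it can be weakened no further.

In Section~\ref{single} we ask for accuracy at $p$ alone, and $\Var\phi^2$ reappears. If $\EE\phi^2=1$, the smallest possible limit of $n\,r_n(p)$ is $\frac14\Var\phi^2-\frac18(\EE\phi^3)^2$. Over all statistics and laws, the infimum of $r_n(p)/\sigma_n^2(p)$ is asymptotic to $1/(3n^2)$. These last two results are fine enough to depend on the target being $\sigma_n^2$ rather than $\sigma^2$.

Earlier calculations of the error concern a fixed smooth functional. Beran [Ber84] showed that, for a locally quadratic functional, $v_{jack}$ is asymptotically normal and asymptotically minimax among variance estimators. The equivalence with the infinitesimal jackknife was extended in [Got03]. Recent work treats grouped jackknives and limited computing budgets [HL24, LEL26]. For general statistics, Efron and Stein [ES81] proved that the bias is nonnegative, and [BH19] bounds the bias from both sides. The bias vanishes for linear statistics, so these inequalities give no universal positive bound on the error. We know of no earlier bound of that kind.

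Our tools are classical. We use the spherical geometry of root densities [Rao45], and the Cram\'er--Rao inequality in the manner of [HL51]. Gradient curves minimize a weighted length, as in the Jacobi--Maupertuis principle. The arguments of Sections~\ref{worst} and \ref{fourth} are modeled on the inequalities of Landau and Glaeser [Gla63], which bound a first derivative by the function and its second derivative. The examples rest on variance stabilization and studentization; see [Ans48, DMY06].

\section{The bias, and smooth functions of means}

Let $T=\EE_qT+T_1+\cdots+T_N$ be the Hoeffding decomposition under $q$, and set $w_k=N\EE_qT_k^2$. The linear part is $T_1=N^{-1}\sum_j\phi_{n,q}(X_j)$, where
\[
 \phi_{n,q}(x)\ =\ N\big(\EE_q[T\mid X_1=x]-\EE_qT\big),
 \qquad \EE_q\phi_{n,q}^2\ =\ w_1 .
\]
We have $\sigma_n^2=\sum w_k$. As in [ES81], $\EE_qv_{jack}=\frac12N^2\EE_q(T_{(1)}-T_{(2)})^2=\sum kw_k$. Since the bias is at most $r_n$,
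\begin{equation}\label{bias}
 \sum_{k\ge2}(k-1)w_k\ \le\ r_n,
 \qquad
 0\ \le\ \EE_qv_{jack}-w_1\ =\ \sum_{k\ge2}kw_k\ \le\ 2r_n .
\end{equation}

\begin{definition}
Let $\phi\in L^2(p)$ have mean $0$. A sequence of statistics, one for each $n$, {\bf has influence function $\phi$ at $p$} if $N\Var_p\big(T-N^{-1}\sum_j\phi(X_j)\big)\to0$.
\end{definition}

In that case $\phi_{n,p}\to\phi$ in $L^2(p)$ and $\sigma_n^2(p)\to\EE_p\phi^2$.

Write $q(f)=\int f\,dq$. We call a functional {\it smooth} if $T(q)=G(q(f))$ with $f:\X\to\RR^d$ bounded and $G\in C^\infty(\RR^d)$. Its plug-in statistics have influence function $\phi_q=G'(q(f))(f-q(f))$ at every $q$. The functional $\sigma^2(q)=\EE_q\phi_q^2$ is again smooth, and we let $\tau^2(q)$ be the variance of {\it its} influence function. This is the quantity $\Var(Y+Z)$ of the introduction. Let $\epsilon_n$ denote the empirical measure.

\begin{lemma}\label{smooth}
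For a smooth functional $T$ there is a smooth functional $H$ such that
\begin{equation}\label{expansion}
 v_{jack}\ =\ \sigma^2(\epsilon_n)+H(\epsilon_n)/n+O(n^{-2})
\end{equation}
uniformly in the data. Moreover, $n^{1/2}r_n(q)\to\tau(q)$ uniformly over all laws $q$.
\end{lemma}

\noindent{\bf Proof}:\quad Put $d_i=f(X_i)-\epsilon_n(f)$. Leaving out $X_i$ changes the mean of $f$ by $-d_i/N$, so
\[
 N\big(T(\epsilon_n)-T_{(i)}\big)\ =\ G'd_i-G''[d_i,d_i]/(2N)+O(n^{-2}),
\]
with the derivatives taken at $\epsilon_n(f)$. The sample variance of these numbers is $v_{jack}$, which gives (\ref{expansion}). The third and fourth central moments of a bounded sample mean are $O(n^{-2})$ uniformly in $q$. Taylor's formula therefore gives $\sigma_n^2=\sigma^2+O(1/n)$. It also shows that $\sigma^2(\epsilon_n)-\sigma^2(q)$ is within $O(1/n)$ in $L^2$ of its linear term, whose variance is $\tau^2(q)/n$. \hfill$\square$

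\section{The worst-case error}\label{worst}

\begin{proposition}\label{P1}
For every $n\ge2$, every law $p$ and every statistic $T\in L^2(p^N)$,
\[
 \sup_{q\in\Q(p)}r_n(q)\ \ge\ \frac{2\,\sigma_n^2(p)}{\pi\sqrt n+8}.
\]
If $p(A)=1/2$ for some event $A$, then for every $\eta>0$ some smooth functional $g(q(A))$ satisfies $\lim n^{1/2}\sup_qr_n(q)/\sigma_n^2(p)\le2/\pi+\eta$, the supremum being over all laws.
\end{proposition}

Identify $q\in\Q(p)$ with the unit vector $u=(dq/dp)^{1/2}$ of $L^2(p)$, and put
\[
 d(q,q')\ =\ 2\arccos\langle u,u'\rangle\ <\ \pi .
\]
A {\it path} is a curve $u_t$ in $\Q(p)$ that is piecewise $C^1$ in $L^\infty(p)$. Its score is $g=2\dot u/u$, and its speed is $(\EE_qg^2)^{1/2}=2\|\dot u\|$. The great circle arc from $u$ to $u'$ is a path of length $d(q,q')$. Along a path, the derivative of $\EE_qT$ is $\Cov_q(T,\sum_jg(X_j))=\EE_q\phi_{n,q}g$, and similarly for $\EE_qv_{jack}$. By the Cauchy--Schwarz inequality,
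\begin{equation}\label{CR}
 \Big|\frac d{dt}\EE_qT\Big|\ \le\ w_1^{1/2}\cdot2\|\dot u\|,
 \qquad
 \Big|\frac d{dt}\EE_qv_{jack}\Big|\ \le\ n^{1/2}r_n(q)\cdot2\|\dot u\| .
\end{equation}
Together with (\ref{bias}), this says that the squared gradient $w_1$ of $\EE_qT$ is nearly Lipschitz. The next lemma transfers this property to a bounded statistic.

\begin{lemma}\label{lip}
Suppose that $\sup_{\Q(p)}r_n<\delta<\infty$, and put $L=n^{1/2}\delta$. There is an $L$-Lipschitz function $m$ on $(\Q(p),d)$, with $m(p)\ge\sigma_n^2(p)$, that has the following property. If $b$ is large enough, $T'=\max\{-b,\min\{T,b\}\}$, and $V(q)$ is the quantity $w_1$ for $T'$, then
\begin{equation}\label{sandwich}
 m(q)-2\delta\ \le\ V(q)\ \le\ N\Var_qT'\ \le\ m(q)\qquad\hbox{for all }q\in\Q(p).
\end{equation}
\end{lemma}

\noindent{\bf Proof}:\quad By (\ref{CR}), $\EE_qv_{jack}$ is $L$-Lipschitz, hence bounded on $\Q(p)$. It follows that $w_1$ and $\EE_qv_{jack}^2$ are bounded, and then, by (\ref{CR}), so is $\EE_qT$. Now $(T_{(1)}-T_{(2)})^2\le2v_{jack}/N$. Replacing the arguments of $T$ by independent copies one at a time, we find that $\EE_q(T-\EE_qT)^4$ is bounded. Hence $\EE_q(T-T')^2\le b^{-2}\EE_qT^4\to0$ uniformly as $b\to\infty$.

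Put $\eta=\delta-\sup r_n$. For large $b$, passing from $T$ to $T'$ changes $w_1$ and $\sigma_n^2$ by at most $\eta$. By (\ref{bias}), we may take $m(q)=\EE_qv_{jack}+\eta$. \hfill$\square$

\medskip
Fix such a $T'$. Let $\theta(q)=\EE_qT'$, and let $\phi'_q$ be the function $\phi_{n,q}$ for $T'$. From (\ref{sandwich}),
\begin{equation}\label{coarse}
 |V(q)-V(q')|\ \le\ L\,d(q,q')+2\delta .
\end{equation}
Let $q_t$ have density proportional to $e^{\ell_t}$, where $\dot\ell_t=\phi'_{q_t}$ and $\ell_0=0$. Since $T'$ is bounded, this vector field on $L^\infty(p)$ is bounded and Lipschitz, so $q_t$ exists for all real $t$. We call it the {\it gradient curve} through $p$. Its score is $\phi'_{q_t}$, so
\begin{equation}\label{flow}
 2\|\dot u_t\|\ =\ V(q_t)^{1/2},\qquad \frac d{dt}\theta(q_t)\ =\ V(q_t).
\end{equation}

\medskip
\noindent{\bf Proof of Proposition \ref{P1}}:\quad We may assume that $\sup r_n$ is finite. Take any $\delta>\sup r_n$ and $\eta>0$. Because $\theta$ is bounded, (\ref{flow}) shows that $V(q_t)$ is integrable over $\RR$. So there are times $t_-<0<t_+$ at which $V\le\eta$. We estimate $I=\theta(q_{t_+})-\theta(q_{t_-})$ along two routes.

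Put $M=m(p)-2\delta-\eta$ and suppose that $M>0$. At arc length $s$ from $p$ on the gradient curve, (\ref{sandwich}) gives $V\ge M+\eta-Ls$. The pieces from $p$ to $q_{t_-}$ and to $q_{t_+}$ therefore both have length at least $M/L$. By (\ref{flow}),
\[
 I\ =\ \int V^{1/2}ds\ \ge\ 2\int_0^{M/L}(M-Ls)^{1/2}ds\ =\ \frac4{3L}M^{3/2}.
\]
The great circle arc from $q_{t_-}$ to $q_{t_+}$ has length less than $\pi$. At distance $s$ from its nearer end, (\ref{coarse}) gives $V\le\eta+2\delta+Ls$. By (\ref{CR}) applied to $T'$,
\[
 I\ \le\ 2\int_0^{\pi/2}(\eta+2\delta+Ls)^{1/2}ds\ \le\ \frac4{3L}\big(\eta+2\delta+\pi L/2\big)^{3/2}.
\]
Thus $M\le\eta+2\delta+\pi L/2$, which is also true if $M\le0$. Letting $\eta\to0$, we obtain $\sigma_n^2(p)\le m(p)\le(\pi n^{1/2}/2+4)\delta$. This proves the inequality.

For the example, write $s=q(A)$ and $\alpha=2\arcsin\sqrt s$. The functional $g(s)$ has
\[
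 \sigma^2=s(1-s)g'(s)^2,\qquad \tau=\sqrt{s(1-s)}\,|d\sigma^2/ds|=|d\sigma^2/d\alpha| .
\]
Approximate $\min\{\alpha,\pi-\alpha\}$ uniformly by a function $\omega\in C_c^\infty(0,\pi)$ with $\omega\ge0$ and $|\omega'|\le1$. For small $\ve>0$ set $g(0)=0$ and
\[
 g'(s)\ =\ \frac{\omega(\alpha)}{\sqrt{s(1-s)(\omega(\alpha)+\ve)}} .
\]
Then $g$ is smooth and $\sigma^2=\omega^2/(\omega+\ve)$. Hence $\tau\le1$, while $\sigma^2$ is as close as we wish to $\min\{\alpha,\pi-\alpha\}$, which equals $\pi/2$ at $p$. Now apply Lemma~\ref{smooth}. \hfill$\square$

\medskip
When $\X=\{0,1\}$ and $A=\{1\}$, this example is a smooth function of the mean. It is also the trimmed L-functional with the smooth weight function $g'(1-\cdot)$.

For any smooth functional, Lemma~\ref{smooth} turns the proposition into the inequality
\[
 \sup_q\ \Var_q(Y+Z)\ \ge\ \frac4{\pi^2}\,\sup_q\ \sigma^4(q).
\]

\section{The fourth moment}\label{fourth}

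Recall the weak fourth moment $\Lambda(\phi)$ of (\ref{Lambda}).

\begin{proposition}\label{P2}
Let $\phi\in L^2(p)$ have mean $0$.

\noindent{\rm(a)} Every sequence of statistics with influence function $\phi$ at $p$ satisfies
\[
 \liminf_{n\to\infty}\ n\sup_{q\in\Q(p)}r_n(q)^2\ \ge\ \tfrac14\Lambda(\phi).
\]
No constant larger than $1/4$ is valid for all $p$ and $\phi$.

\noindent{\rm(b)} If $\Lambda(\phi)<\infty$, some sequence of bounded statistics with influence function $\phi$ at $p$ satisfies
\[
 \limsup_{n\to\infty}\ n\sup_qr_n(q)^2\ \le\ C\Lambda(\phi).
\]
Here the supremum is over all laws and $C$ is an absolute constant.
\end{proposition}

\noindent{\bf Proof of (a)}:\quad The idea is that the root density along the gradient curve has nearly bounded acceleration, and yet must remain positive.

Put $\delta=\sup_{\Q(p)}r_n+1/n$, and pass to a subsequence on which $L=n^{1/2}\delta$ tends to its lower limit $L_0$. We may assume that $L_0$ is finite. In Lemma~\ref{lip}, choose $b$ so large for each $n$ that $\phi'_p\to\phi$ in $L^2(p)$. Fix $\lambda>0$ such that $A=\{\phi\le-\lambda\}$ has probability $s>0$. Along the gradient curve define
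\[
 y(t)\ =\ \langle u_t,e\rangle\ \ge\ 0,\qquad e=s^{-1/2}1_A,\qquad y(0)=s^{1/2}.
\]

By (\ref{CR}), the integral $\int(V+4\|\dot u\|^2)\,dt$ along any path is at least twice the increment of $\theta$. By (\ref{flow}), equality holds along the gradient curve. That curve therefore minimizes the integral among paths with the same endpoints.

On $[0,2h]$ we compare it with $z/\|z\|$, where
\[
 z_t=u_t+\gamma\xi(t)e,\qquad \xi(t)=1-|t/h-1|,\qquad \gamma>0 .
\]
Since $y\ge0$, the segment from $u_t$ to $z_t$ lies outside the open unit ball, where radial projection does not increase speed. So the new path has speed at most $2\|\dot z\|$, and it stays within $d$-distance $2\gamma\xi$ of the old one. Using (\ref{coarse}),
\begin{align*}
 0\ &\le\ \int_0^{2h}\big(2L\gamma\xi+2\delta+8\gamma\dot\xi\dot y+4\gamma^2\dot\xi^2\big)\,dt\\
 &=\ 2L\gamma h+4\delta h-\frac{8\gamma}h\big(y(2h)-2y(h)+y(0)\big)+\frac{8\gamma^2}h .
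\end{align*}
Take $\gamma=h\sqrt{\delta/2}$. In terms of the slopes $a(h)=(y(h)-y(0))/h$, the inequality reads $a(2h)\le a(h)+Lh/8+\sqrt{\delta/2}$. Iterating, for fixed $t>0$ and any $k\ge1$,
\begin{equation}\label{slopes}
 -s^{1/2}/t\ \le\ a(t)\ \le\ a(2^{-k}t)+Lt/8+k\sqrt\delta .
\end{equation}

It remains to bound the slope over a very short time. Let $K$ count the arguments of $T'$ that lie in $A$. The first derivative of $q_t(A)$ is $\EE_{q_t}[\phi'_{q_t};A]=\Cov_{q_t}(T',K)$. The second derivative is
\[
 \EE_{q_t}\Big[(T'-\EE T')(K-\EE K)\sum_{j=1}^N\phi'_{q_t}(X_j)\Big].
\]
Since $|K-\EE K|\le N$, (\ref{sandwich}) bounds this by $Nm(q_t)$. Also $m\le V(p)+2\delta+\pi L=O(1)$. As $u-1\le(u^2-1)/2$, we get
\[
 a(h)\ \le\ \frac{q_h(A)-p(A)}{2hs^{1/2}}\ =\ \frac{\EE_p[\phi'_p;A]}{2s^{1/2}}+O(nh).
\]
Choose $k=\lceil2\log_2n\rceil$ in (\ref{slopes}) and let $n\to\infty$. Then $k\sqrt\delta\to0$, and
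\[
 \lambda s^{1/2}/2\ \le\ s^{1/2}/t+L_0t/8\qquad\hbox{for all }t>0 .
\]
Optimizing in $t$ gives $\lambda^4s\le4L_0^2$. The other tail is handled by passing to $-T$.

To see that $1/4$ is best, use the example of Section~\ref{worst} with $p(A)=s$ small. It has $\tau\le1$, and $\sigma^2(p)$ is as close as we wish to $2\arcsin\sqrt s$. On $A$ its influence function equals $\lambda=\sigma(p)\sqrt{(1-s)/s}$. Thus $\lambda^4s$ comes arbitrarily close to $4$. \hfill$\square$

\medskip
\noindent{\bf Proof of (b)}:\quad The case $\phi=0$ is trivial. It suffices to prove the following claim.
\begin{quote}
If $\phi$ is bounded, centered and nonzero in $L^2(p)$, and $p(|\phi|>\lambda)\le B\lambda^{-4}$ for all $\lambda>0$, then some smooth functional has $\phi_p=\phi$ and $\tau^2\le C'B$ at all laws, with $C'$ absolute.
\end{quote}
Indeed, for general $\phi$ the centered versions of $\phi1_{\{|\phi|\le k\}}$ converge to $\phi$ in $L^2(p)$. For large $k$ they satisfy the tail bound with $B=32\Lambda(\phi)$. Then (b) follows from Lemma~\ref{smooth} by letting $k$ grow slowly enough with $n$.

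The functional in the claim will be a studentized mean of $\phi$. The values of $\phi$ of size $2^j$ are discarded when they become too frequent, or when the mean exceeds about $2^{-j}$.

\smallskip
{\it Normalization.} Put $c=\EE_p\phi^2$, and let $\ve$ be a small absolute constant. The claim is invariant under rescaling $\phi$, so we may assume $B=\ve c$. Integrating the tail bound gives $c\le2\sqrt B$, so $c\le4\ve$. For a smooth functional $G$, write $\nabla G$ for its influence function at $q$, and set
\[
 [G,G']=c\,\EE_q(\nabla G\,\nabla G'),\qquad |\nabla G|=[G,G]^{1/2}.
\]
We shall find a smooth $W$ such that $\nabla W=\phi/c$ at $p$ and $|\nabla[W,W]|=O(1)$ at all laws. (In this proof all implied constants are absolute.) Then $T=cW$ has $\sigma^2=c[W,W]$ and $\tau^2=c\,|\nabla[W,W]|^2=O(B)$, as required.

\smallskip
{\it Construction.} Let $A_0=\{|\phi|\le1\}$ and $A_j=\{2^{j-1}<|\phi|\le2^j\}$ for $1\le j\le j^*$, where $j^*\ge1$ and $2^{j^*}\ge\sup|\phi|$. For integers $l\ge0$ define
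\[
 x_{jl}(q)\ =\ 2^{(4-l)j}\,q(\phi^l1_{A_j})/c .
\]
Then $|x_{jl}|\le x_{j0}$ and
\begin{equation}\label{bracket}
 [x_{jl},x_{il'}]\ =\ 1_{\{i=j\}}16^jx_{j,l+l'}-c\,x_{jl}x_{il'} .
\end{equation}
At $p$, the tail bound gives $x_{j0}\le16\ve$ for $j\ge1$, $|x_{01}|\le2\ve$ and $|x_{02}-1|\le2\ve$.

Fix a smooth $\zeta:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes off $(-3/2,3/2)$. Put
\[
 F_0=x_{01},\qquad F_j=8^{-j}x_{j1}\,\zeta\Big(\frac{x_{j0}}{32\ve}\Big)\quad(j\ge1),\qquad P_j=F_0+\cdots+F_j .
\]
For $j\ge1$ we have $|F_j|\le48\ve8^{-j}$. By (\ref{bracket}), $|\nabla F_j|\le C_0\sqrt\ve\,2^{-j}$, where $C_0$ depends only on $\zeta$. For constants $t_j\in[0,1]$ let
\[
 S=F_0+\sum_{j\ge1}t_jF_j,\qquad U=[S,S],\qquad D=S\,U^{-1/2}.
\]
We work on $\Omega=\{|x_{01}|<2,\ |x_{02}-1|<2/3\}$. Since $|\nabla F_0|^2=x_{02}-cx_{01}^2$, we have $1/16\le U\le4$ on $\Omega$ if $\ve$ is small.

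Let $\widetilde D$ be the result of substituting $t_j=\zeta(2^jP_{j-1})$ in $D$, {\it after} $U$ has been computed. Finally, set
\[
 W=\chi\widetilde D,\qquad \chi=\zeta(x_{01})\,\zeta(3x_{02}-3),
\]
with $W=0$ off $\Omega$. This is a smooth functional, since $\chi$ is supported inside $\Omega$.

At $p$ we have $P_{j^*}=p(\phi)/c=0$, and so $|P_{j-1}|\le55\ve8^{-j}$. Thus every cutoff equals $1$ near $p$, nearness being measured in the coordinates $x_{jl}$. There $S=q(\phi)/c$, with $S(p)=0$ and $U(p)=1$. Hence $\nabla W=\phi/c$ at $p$.

\smallskip
{\it Only one $t_j$ varies at a time.} Fix $q\in\Omega$ and let $z_j=2^j|P_{j-1}(q)|$, so that $z_{j+1}\ge2z_j-24\ve$. Let $J$ be the first $j\ge1$ with $z_j\ge1$, or $J=j^*$ if there is none. Then $z_j<1$ for $j<J$ and $z_j>3/2$ for $j>J$. Near $q$ we therefore have
\[
 S=P+tF,\qquad P=P_{J-1},\quad F=F_J,\quad t=\zeta(2^JP).
\]
Moreover $P(q)=O(2^{-J})$, because either $J=1$ or $z_{J-1}<1$.

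Say that a functional has {\it order} $k$ if, at $q$, it is $O(2^{-kJ})$ and its gradient has norm $O(2^{-(k-1)J})$. Orders add under multiplication, and order $k$ implies every smaller order. The functional $P$ has order $1$, and $t$ has order $0$. Below, brackets involving $S$, $U$ or $D$ are formed with $t$ held constant. Their orders are assessed after the substitution $t=\zeta(2^JP)$.

\smallskip
{\it Orders of brackets.} A {\it term} of level $j\ge1$ and weight $a\ge1$ is a functional
\[
 2^{(a-4)j}\Theta(x_{j0},x_{j1},\ldots),
\]
where $\Theta$ is a smooth function of finitely many variables that vanishes when $x_{j0}\ge48\ve$. The term of level $0$ and weight $a$ is $x_{0a}$. Thus $F_j$ has level $j$ and weight $1$.

By (\ref{bracket}), the bracket of two terms of weights $a$ and $b$ has two parts. One is $-c$ times a product of two terms with the original levels and weights. The other occurs only when the levels agree, and is a term of that level and of weight $a+b$. We shall take a bounded number of brackets, starting from the $F_j$ and $x_{02}$, so the functions $\Theta$ come from a fixed finite list. Consequently, on $\Omega$, a term is $O(2^{(a-4)j})$ and its gradient is $O(2^{(a-2)j})$.

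In particular, a term of level $J$ and weight $a$ has order $3-a$. A sum of terms of weight $1$, one from each level, has order $0$. It follows that
\begin{equation}\label{orders1}
 F\hbox{ has order }2,\qquad S\hbox{ and }[S,F]\hbox{ have order }1 .
\end{equation}

A {\it sum of weight $a$} is a sum over the levels $0\le j\le J$ of boundedly many terms of weight $a$ per level. Let $\A_a$ consist of the polynomials in such sums that are homogeneous of total weight $a$ and have boundedly many monomials. All coefficients may be polynomials in $t$ of bounded degree and size. Then $[\A_a,\A_b]\subset\A_{a+b}$ and $\partial_t\A_a\subset\A_a$. Summing geometric series, the members of $\A_a$ are
\[
 O(1)\ \hbox{ if }a\le3,\qquad O(J)\ \hbox{ if }a=4,\qquad O(2^{(a-4)J})\ \hbox{ if }5\le a\le8 .
\]
For $G\in\A_a$ and constant $t$, we have $|\nabla G|^2\in\A_{2a}$. The substitution adds $\partial_tG\,\nabla t$ to the gradient, and $|\nabla t|=O(2^J)$. Therefore
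\begin{equation}\label{orders2}
 \A_1,\ \A_2,\ \A_3\hbox{ have order }0,\qquad \A_4\hbox{ has order }-1 .
\end{equation}

\smallskip
{\it Conclusion.} We have $S\in\A_1$ and $U\in\A_2$. Fixed powers of $U$ have order $0$, since $1/16\le U\le4$. Studentization gives
\[
 [D,D]\ =\ 1-S\,U^{-2}[S,U]+\tfrac14S^2U^{-3}[U,U],
\]
so $[D,D]-1$ has order $1$ by (\ref{orders1}) and (\ref{orders2}). Likewise, for $G$ in $\A_1$ or $\A_2$,
\[
 [G,D]\ =\ U^{-1/2}[G,S]-\tfrac12S\,U^{-3/2}[G,U]
\]
has order $0$. Next, $\nabla\widetilde D=\nabla D+h\nabla P$, where
\[
 h\ =\ 2^J\zeta'(2^JP)\,\big(F\,U^{-1/2}-S\,U^{-3/2}[S,F]\big)
\]
has order $1$ by (\ref{orders1}). Hence
\[
 [\widetilde D,\widetilde D]-1\ =\ [D,D]-1+2h[P,D]+h^2[P,P]
\]
has order $1$. Since $\chi$ is a fixed smooth function of $x_{01}\in\A_1$ and $x_{02}\in\A_2$, the bracket $[\chi,\widetilde D]$ has order $0$. The functionals $\chi$ and $[\chi,\chi]$ involve level $0$ only, so they and their gradients are $O(1)$. As $\widetilde D$ has order $1$, the functional
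\[
 [W,W]\ =\ \chi^2[\widetilde D,\widetilde D]+2\chi\widetilde D\,[\chi,\widetilde D]+\widetilde D^2[\chi,\chi]
\]
is $\chi^2$ plus a functional of order $1$. Thus $|\nabla[W,W]|=O(1)$ on $\Omega$. Near any law outside $\Omega$, $W$ vanishes. \hfill$\square$

\medskip
For example, let $p$ be Student's law with four degrees of freedom and $\phi(x)=x$. Then $\Var\phi^2=\infty$, and $r_n(p)=\infty$ for the sample mean. Nevertheless $\Lambda(\phi)<\infty$, so there are statistics with the same influence function at $p$ for which $r_n=O(n^{-1/2})$ uniformly over all laws. If the number of degrees of freedom lies strictly between two and four, there are none.

\section{The error at a single law}\label{single}

In this section all expectations are taken under $p$.

\begin{proposition}\label{P3}
{\rm(a)} Let $\EE\phi=0$ and $\EE\phi^2=1$. Every sequence of statistics with influence function $\phi$ at $p$ satisfies
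\[
 \liminf_{n\to\infty}\ n\,r_n(p)\ \ge\ \tfrac14\Var\phi^2-\tfrac18(\EE\phi^3)^2 ,
\]
where the right side is read as $\infty$ if $\EE\phi^4=\infty$. If $\EE\phi^4<\infty$, then $n\,r_n(p)$ converges to the right side for some such sequence.

\noindent{\rm(b)} The infimum of $r_n(p)/\sigma_n^2(p)$, over all sample spaces, laws $p$ and statistics with $\sigma_n^2(p)>0$, is $(1+o(1))/(3n^2)$.
\end{proposition}

\noindent{\bf Proof}:\quad For the lower bounds, rescale so that $\sigma_n^2(p)=1$, and assume that $r=r_n(p)\le1$. Write $\varphi=\phi_{n,p}$, $\varphi_i=\varphi(X_i)$ and $R=T_2+\cdots+T_N$. Expanding the square in $v_{jack}$ gives
\[
 v_{jack}\ =\ s^2+2\gamma+\beta^2,
\]
where $\beta^2$ is the jackknife variance estimator of $R$ and
\[
 s^2=\frac1n\sum_i\varphi_i^2-\frac1{nN}\sum_{i\ne j}\varphi_i\varphi_j,
 \qquad
 \gamma=-\sum_i(\varphi_i-\overline\varphi)R_{(i)} .
\]
Here $s^2$ is the sample variance of the $\varphi_i$, and $|\gamma|\le s\beta$. By (\ref{bias}), $\EE\beta^2\le2r$. Thus $\Xi=s^2-1+2\gamma$ satisfies $\EE|\Xi|\le3r$.

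Let $f$ be bounded and centered, with $f_i=f(X_i)$. We test $\Xi$ against
\[
 F_1=n^{-1/2}\sum_if_i
 \qquad\hbox{and}\qquad
 F_2=\frac1n\sum_{i\ne j}f_if_j=F_1^2-\frac1n\sum_if_i^2 .
\]
Implied constants below depend only on a bound for $|f|$. Off the event $E=\{|F_1|>\log n\}$ both test statistics are $O(\log^2n)$, and on it they are $O(n)$. By Hoeffding's inequality, the conditional probability of $E$ given any one observation is $O(n^{-6})$. Since $s^2\le N^{-1}\sum\varphi_i^2$, it follows that $\EE[1+s^2;E]=O(n^{-6})$ and $\EE[s\beta;E]=O(n^{-3})$. Hence, for $k=1,2$,
\begin{equation}\label{test}
 \EE F_ks^2+2\,\EE F_k\gamma\ =\ \EE F_k\Xi\ =\ O(r\log^2n+n^{-2}).
\end{equation}

Direct calculation gives $\EE F_1s^2=n^{-1/2}\EE f\varphi^2$ and $\EE F_2s^2=-2(\EE f\varphi)^2/n$. For the cross terms, put $\Sigma=\sum_{j\le N}\varphi_j$, so that $n(\varphi_n-\overline\varphi)=N\varphi_n-\Sigma$. The conditional mean of $F_k\varphi_n$ given $X_1,\ldots,X_N$ is constant or linear, hence orthogonal to $R_{(n)}$. By symmetry,
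\[
 \EE F_k\gamma\ =\ \EE\big[R_{(n)}\,\Sigma\ \EE(F_k\mid X_1,\ldots,X_N)\big].
\]
In the following sums the indices are distinct and at most $N$.

For $k=1$, the only Hoeffding component of $\Sigma\sum f_j$ of degree above $1$ is $\sum\varphi_if_j$. Its squared norm is at most $N^2\{\EE f^2+(\EE f\varphi)^2\}$. Since $\EE T_2^2\le r/N$ by (\ref{bias}), we obtain from (\ref{test})
\begin{equation}\label{first}
 |\EE f\varphi^2|\ \le\ 2\sqrt{nr}\,\big\{\EE f^2+(\EE f\varphi)^2\big\}^{1/2}+O\big(n^{1/2}r\log^2n+n^{-3/2}\big).
\end{equation}

For $k=2$, we have $\Sigma\sum f_jf_l=\sum\varphi_if_jf_l+2\sum\varphi_jf_jf_l$. The first sum has degree $3$ and squared norm at most $36\binom N3(\EE f^2)^2\le6N^3(\EE f^2)^2$. The second has degree at most $2$, and its component of degree $2$ has norm $O(N)$. Since $\EE T_3^2\le r/(2N)$, we obtain
\begin{equation}\label{second}
 (\EE f\varphi)^2\ \le\ n\sqrt{3r}\ \EE f^2+O\big(\sqrt{nr}+nr\log^2n+n^{-1}\big).
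\end{equation}

\smallskip
{\it The lower bound in} (a). Suppose that $nr\to\rho<\infty$ along a subsequence. By (\ref{first}),
\[
 (\EE f\phi^2)^2\ \le\ 4\rho\,\big\{\EE f^2+(\EE f\phi)^2\big\}\ \le\ 8\rho\,\EE f^2
\]
for all bounded centered $f$. Hence $\phi^2\in L^2(p)$, and the inequality extends to all centered $f\in L^2(p)$. Put $\kappa=\EE\phi^3$ and take $f=\phi^2-1-\kappa\phi/2$. Both $\EE f\phi^2$ and the expression in braces equal $\Var\phi^2-\kappa^2/2$, so this number is at most $4\rho$.

\smallskip
{\it The lower bound in} (b). Now $p$ may vary with $n$. Suppose that $r=O(n^{-2})$ along a subsequence. Then $w_1\to1$ by (\ref{bias}). Taking for $f$ in (\ref{first}) the centered sign of $\varphi^2-w_1$, we find $\EE|\varphi^2-w_1|\to0$. Hence $\EE|\varphi|\to1$. Now take for $f$ in (\ref{second}) the centered sign of $\varphi$, so that $\EE f^2\le1$ and $\EE f\varphi=\EE|\varphi|$. This gives $\liminf n\sqrt{3r}\ge1$.

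\smallskip
{\it The example for} (a). By approximation in $L^4(p)$ and a diagonal argument, we may assume that $\phi$ is bounded. Put $\mu_j=q(\phi^j)-p(\phi^j)$. If $T$ is a polynomial in the $\mu_j$, then so is
\[
 \sigma^2=\sum_{i,j}\partial_iT\,\partial_jT\,\Cov_q(\phi^i,\phi^j).
\]
Start from $T=\mu_1$, for which $\sigma^2=1+\mu_2-\mu_1^2$. Suppose that $T$ has linear part $\mu_1$, and add to it a homogeneous polynomial $G$ of degree $k+1\ge2$. The terms of $\sigma^2$ of degree below $k$ are unchanged, and those of degree $k$ increase by $2\D G$, where $\D=\sum_j(\EE\phi^{j+1})\partial_j$. This is a directional derivative with $\D\mu_1=1$, so it maps onto the homogeneous polynomials of degree $k$.

The quadratic $G_2=\kappa\mu_1^2/4-\mu_1\mu_2/2$ has $2\D G_2=-\mu_2$, and so removes the linear term of $\sigma^2$. Choose a cubic $G_3$ that removes the quadratic terms. Then $T=\mu_1+G_2+G_3$ has $\sigma^2=1+O(|\mu|^3)$. By (\ref{expansion}), $v_{jack}$ has standard deviation $O(n^{-3/2})$.

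The bias is $w_2+2w_3$. The plug-in value of $G_3$ is $O(n^{-3/2})$ in $L^2$, so $w_3=O(n^{-2})$. The second Hoeffding component of the plug-in value of $G_2$ is $N^{-2}\sum_{i<j}\psi(X_i,X_j)$, where
\[
 2\psi(x,y)\ =\ \kappa\phi(x)\phi(y)-\phi(x)\big(\phi(y)^2-1\big)-\phi(y)\big(\phi(x)^2-1\big).
\]
Thus $nw_2\to\frac12\EE\psi^2=\frac14\Var\phi^2-\frac18\kappa^2$, and $n\,r_n(p)$ has the same limit.

\smallskip
{\it The example for} (b). Let the observations be fair signs. Let $T=a(K)$, where $K$ counts the plus signs, $a(0)=0$, and
\[
 a(k)-a(k-1)\ =\ \Big(\frac n{Nk(n-k)}\Big)^{1/2},\qquad 1\le k\le N .
\]
This is a discrete arcsine transformation. If the full sample has $k$ plus signs, with $0<k<n$, then
\[
 v_{jack}\ =\ \frac{Nk(n-k)}n\big(a(k)-a(k-1)\big)^2\ =\ 1 .
\]
So the standard deviation of $v_{jack}$ is exponentially small, and only the bias matters.

Let $\Delta$ be half the change in $T$ when $X_1$ goes from $-1$ to $1$. The Hoeffding component of $N\Delta$ of degree $k-1$ has squared norm $kw_k$. With $S=X_2+\cdots+X_N$,
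\[
 N\Delta\ =\ \sqrt{N/n}\,\big(1-S^2/n^2\big)^{-1/2}\ =\ \sqrt{N/n}\,\Big(1+\frac{S^2}{2n^2}\Big)+O(n^{-2})\quad\hbox{in }L^2 .
\]
Indeed, the remainder is $O(S^4/n^4)$ when $|S|\le n/2$, and it is $O(n^{1/2})$ on the complementary event, whose probability is exponentially small. Now $S^2$ has components of degrees $0$ and $2$ only, and $\Var S^2\sim2n^2$. Hence $3w_3\sim1/(2n^2)$ and $\sum_{k\ne1,3}kw_k=O(n^{-4})$. The bias is therefore asymptotic to $2w_3\sim1/(3n^2)$, while $\sigma_n^2\to1$. \hfill$\square$

\medskip
Since $(\EE\phi^3)^2\le\Var\phi^2$, the constant in (a) lies between $\frac18\Var\phi^2$ and $\frac14\Var\phi^2$. As [Got01] showed, $\Var\phi^2$ is in general not the asymptotic variance of $v_{jack}$. It does determine, within a factor of two, the least error of order $1/n$ that remains when $Z$ cancels $Y$.

\section{References}

\noindent [Ans48] \quad F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. {\it Biometrika} 35: 246--254, 1948.

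\noindent [Ber84] \quad R. Beran. Jackknife approximations to bootstrap estimates. {\it The Annals of Statistics} 12: 101--118, 1984.

\noindent [BH19] \quad O. Bousquet and C. Houdr\'e. Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776.

\noindent [DMY06] \quad T. J. DiCiccio, A. C. Monti and G. A. Young. Variance stabilization for a scalar parameter. {\it Journal of the Royal Statistical Society B} 68: 281--303, 2006.

\noindent [ES81] \quad B. Efron and C. Stein. The jackknife estimate of variance. {\it The Annals of Statistics} 9: 586--596, 1981.

\noindent [Gla63] \quad G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. {\it Annales de l'Institut Fourier} 13: 203--210, 1963.

\noindent [Got01] \quad A. D. Gottlieb. Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002.

\noindent [Got03] \quad A. D. Gottlieb. Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.

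\noindent [HL24] \quad S. He and H. Lam. Statistically optimal uncertainty quantification for expensive black-box models. arXiv:2408.05887.

\noindent [HL51] \quad J. L. Hodges and E. L. Lehmann. Some applications of the Cram\'er--Rao inequality. {\it Proceedings of the Second Berkeley Symposium}, 13--22, 1951.

\noindent [LEL26] \quad Y. Li, A. Ertefaie and M. van der Laan. The V-fold jackknife for semiparametric inference: variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.

\noindent [Rao45] \quad C. R. Rao. Information and the accuracy attainable in the estimation of statistical parameters. {\it Bulletin of the Calcutta Mathematical Society} 37: 81--91, 1945.

\noindent [ST95] \quad J. Shao and D. Tu. {\it The Jackknife and Bootstrap}. Springer-Verlag, New York, 1995.

\end{document}
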